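\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Rad}{\mathbf{Rad}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{.9\textwidth}#1\end{minipage}}\end{center}}
\title{Predictable Sequences and Approximate Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the full-information regret bounds of Rakhlin and
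Sridharan for predictable sequences. All of them measure how far an optimistic
decision is from being the leader once the loss is revealed. Their theorem on
Follow the Perturbed Leader then follows from two elementary comparisons and
Jensen's inequality. The proof needs no minimax theorem, no symmetrization and
no solution of a one-round game, and it shows that the theorem's assumption on
the perturbations can be dropped. The same argument gives their bounds for
Optimistic Follow the Regularized Leader and Optimistic Mirror Descent, with
equal or better constants.

We also show that a perturbed leader which counts the prediction \emph{twice}
satisfies the bound of the theorem with no error term, in every norm. The
reason is convexity at a midpoint.
\end{abstract}

\section{Introduction}

An online learner often has a reasonable guess about the loss it is about to
see. Extending the variance and path-length bounds of \cite{HK,Chiang}, Rakhlin
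and Sridharan \cite{RS} showed how to use any such guess. Follow the
Regularized Leader (FTRL), Mirror Descent and Follow the Perturbed Leader (FPL)
each have an optimistic version whose regret is governed by the errors of the
guess.

The one result stated as a theorem in \cite{RS} is the bound for an explicit
FPL rule (Theorem~10 there). Its proof follows the relaxation method of
\cite{RSS} and has three stages. A relaxation is shown to be admissible, using
the minimax theorem, symmetrization and an assumption on the perturbations.
The associated one-round game is then solved outside a bad event. Finally, the
solution is identified with the explicit rule by linear programming. Our main
purpose is to prove the theorem with none of these stages. We also derive, from
the same inequality, the deterministic bounds for which \cite{RS} is best known
(Lemmas~1--3 there).

Let us recall the setting. On round $t=1,\ldots,T$ the learner receives a
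prediction $M_t$, picks $f_t$ in a convex set $\F$, and then sees Nature's move
$x_t$. With $L_t=x_1+\cdots+x_t$, the regret is
\[
\Reg_T=\sum_{t=1}^T\ip{f_t,x_t}-\inf_{f\in\F}\ip{f,L_T}.
\]

\paragraph{Approximate Leaders}
For a function $H$ on $\F$, write $H+x$ for $f\mapsto H(f)+\ip{f,x}$. Think of
$H$ as a summary of the past and of $x$ as the new loss. Define the \emph{lag}
of a point $f$ as $\delta=(H+x)(f)-\inf(H+x)$. Since $H(f)\ge\inf H$,
\begin{equation}\label{eq:key}
\ip{f,x}\ \le\ \inf(H+x)-\inf H+\delta .
\end{equation}
For each method below, the infima lead to a telescoping sum, so only the lag
needs attention. Adding and subtracting a prediction $M$ gives
\begin{equation}\label{eq:lag}
\delta=\sup_{g\in\F}\Big\{\ip{f-g,x-M}-\big[(H+M)(g)-(H+M)(f)\big]\Big\}.
\end{equation}
If $f$ minimizes $H+M$, the bracket is a head start that the error $x-M$ has to
overcome. For the deterministic methods the head start comes from curvature.
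For FPL it comes from the gap between the two best vertices.

\paragraph{Relation to Earlier Proofs}
Inequality \eqref{eq:key} is one step of the ``be the leader'' argument
\cite{KV}, in the function-value form of McMahan's strong FTRL lemma
\cite{McM}. Short analyses of optimistic FTRL and Mirror Descent are known
\cite{SL,JGS,Ora}, and ours is close to a primal version of the conjugate
argument of Steinhardt and Liang \cite{SL}. For Mirror Descent we claim only an
economical arrangement of the usual ingredients. For self-concordant barriers,
the auxiliary sequence, the induction and the Newton decrement theorem used in
\cite{RS} give way to a classical one-variable estimate
\cite[Section~9.6]{BV}, which we prove in place.

The substantial saving is for the FPL theorem, of which we know no earlier
proof besides the original. Later analyses of optimistic FPL \cite{SN,MSPI}
treat other rules and prove other bounds, through the smoothness of a perturbed
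potential as in \cite{ALST}. Our potential is the random playout of
\cite{RSS,RS}, and the idea of paying only when the lead is narrow is also used
by Devroye, Lugosi and Neu \cite{DLN}. We add two observations. First, the rule
of \cite{RS} never loses more than the plain optimistic perturbed leader, so
\eqref{eq:key} can be applied at once. Second, doubling the prediction gives an
explicit move with the guarantee for which \cite{RS} needs the minimax theorem.
Reweighted optimistic terms occur in saddle-point methods \cite{MOP}, but we
have not seen them used in this way.

Section~\ref{sec:det} treats the deterministic methods and
Section~\ref{sec:fpl} the randomized ones. All proofs are in the Appendix, and
none relies on a cited result. The proof of Theorem~\ref{thm:fpl} uses
\eqref{eq:key} and \eqref{eq:lag} and none of the lemmas. We do not revisit the
tuning, bandit and model selection results of \cite{RS}, which are derived
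there from the full-information bounds.

\paragraph{Notation:}
We write $x[i]$ for a coordinate of $x$, $e_i$ for a basis vector,
$\|\cdot\|_*$ for the dual of $\|\cdot\|$, and $r_+=\max(r,0)$. We set $L_0=0$
and $\sign(0)=1$. Ties are broken by any fixed rule.

\section{Deterministic Methods}\label{sec:det}

\subsection{Regularized Leader with a Self-Concordant Barrier}

Let $\F\subset\mathbb{R}^d$ be a convex body and $\cR$ a self-concordant
barrier for it, with $\min\cR=0$. Thus $\cR$ is $C^3$ with positive definite
Hessian on the interior, tends to infinity at the boundary, and satisfies
$|\psi'''|\le2(\psi'')^{3/2}$ for every restriction $\psi$ to a line. Let
$\|h\|_t^2=\ip{h,\nabla^2\cR(f_t)h}$, with dual norm $\|\cdot\|_t^*$.

\algbox{\textbf{Optimistic FTRL} \cite{RS}\\
On round $t$, play $f_t=\argmin_{f\in\F}\ \eta\ip{f,L_{t-1}+M_t}+\cR(f)$.}

\begin{lemma}\label{lem:ftrl}
If $\eta\|x_t-M_t\|_t^*\le1/2$ for all $t$, then for every $f^*\in\F$,
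\[
\sum_{t=1}^T\ip{f_t-f^*,x_t}\le\frac{\cR(f^*)}{\eta}
+\eta\sum_{t=1}^T\big(\|x_t-M_t\|_t^*\big)^2 .
\]
\end{lemma}

Lemma~1 of \cite{RS} has $2\eta$ in front of the last sum and $1/4$ in the
hypothesis.

\subsection{Mirror Descent}

Now let $\F$ be a convex subset of a Banach space. Let $\cR$ be $1$-strongly
convex on $\F$, so that its Bregman divergence
$D(f,g)=\cR(f)-\cR(g)-\ip{f-g,\nabla\cR(g)}$ is at least $\frac12\|f-g\|^2$.
Put $R_{\max}^2=\sup_\F\cR-\min_\F\cR$. As in \cite{RS}, the method is taken to
be well defined: the minimizers exist and $\cR$ is differentiable at them.

\algbox{\textbf{Optimistic Mirror Descent} \cite{Chiang,RS}\\
Start from $g_1=\argmin_\F\cR$. On round $t$, play $f_t$ and then update:
\[
f_t=\argmin_{f\in\F}\ \eta\ip{f,M_t}+D(f,g_t),\qquad
g_{t+1}=\argmin_{g\in\F}\ \eta\ip{g,x_t}+D(g,g_t).
\]}

\begin{lemma}\label{lem:md}
For every $\eta>0$ and $f^*\in\F$,
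\[
\sum_{t=1}^T\ip{f_t-f^*,x_t}\le\frac{R_{\max}^2}{\eta}
+\frac\eta2\sum_{t=1}^T\|x_t-M_t\|_*^2 .
\]
\end{lemma}

\subsubsection{Local Norms on the Simplex}

For the negative entropy, the lag can be estimated one coordinate at a time.

\begin{lemma}\label{lem:local}
Let $\F\subset\mathbb{R}^d$ be the probability simplex and
$\cR(f)=\sum_if[i]\log f[i]$. If $\eta\|x_t-M_t\|_\infty\le1$ for all $t$, then
Optimistic Mirror Descent satisfies, for every $f^*\in\F$,
\[
\sum_{t=1}^T\ip{f_t-f^*,x_t}\le\frac{\log d}{\eta}
+\eta\sum_{t=1}^T\sum_{i=1}^df_t[i]\,(x_t[i]-M_t[i])^2 .
\]
\end{lemma}

Here too, the corresponding Lemma~3 of \cite{RS} has $2\eta$ and $1/4$.

\section{Randomized Methods and the Perturbed Leader}\label{sec:fpl}

Let $\F$ be the unit ball of a norm on $\mathbb{R}^d$. The vectors $x_t$ and
$M_t$ lie in the dual unit ball, and $\|x_t-M_t\|_*\le\sigma_t$ for known
numbers $\sigma_t$. Fix $C\ge0$ and distributions $D_1,\ldots,D_T$ on
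$\mathbb{R}^d$ with finite first moments. For independent $z_i\sim D_i$ and
uniform signs $\epsilon_i$, put
\[
S_t=C\sum_{i=t+1}^T\epsilon_iz_i,\qquad W_t=L_{t-1}-S_t,\qquad R_t=W_t+M_t .
\]
The learner draws $S_t$ afresh on each round. Both $M_t$ and $x_t$ may depend
on all earlier rounds, but not on the current draw. The target bound is the
Rademacher average
\[
\Rad_T=\E\|S_0\|_*=C\,\E\Big\|\sum_{t=1}^T\epsilon_tz_t\Big\|_* .
\]

Let $\phi(w)=-\min_{f\in\F}\ip{f,w}$, a convex function which here equals
$\|w\|_*$, and let $U_t(w)=\E\,\phi(w-S_t)$. Since $U_T=\phi$ and
$U_0(0)\le\Rad_T$, telescoping gives, for any strategy,
\begin{equation}\label{eq:tele}
\E\,\Reg_T\le\Rad_T+\sum_{t=1}^T
\E\big[\ip{f_t,x_t}+U_t(L_t)-U_{t-1}(L_{t-1})\big].
\end{equation}

Every FPL result in \cite{RS} is stated under the following condition. We use
it only in Lemma~\ref{lem:double}.

\begin{assumption}\label{asm}
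For all $t$ we have $\E\|z_t\|_*^2\le\sigma_t^2$ and, for all
$w\in\mathbb{R}^d$,
\[
\sup_{\|y\|_*\le\sigma_t}\E\|w+2\epsilon_ty\|_*\le\E\|w+C\epsilon_tz_t\|_* .
\]
\end{assumption}

For a general norm, the strategy of \cite[Lemma~9]{RS} solves a game on each
round:
\begin{equation}\label{eq:game}
f_t=\argmin_{f\in\F}\ \sup_{x:\,\|x-M_t\|_*\le\sigma_t}
\big\{\ip{f,x}+\|W_t+x\|_*\big\}.
\end{equation}
One linear minimization is enough for the same guarantee.

\algbox{\textbf{Perturbed Leader with a Doubled Prediction}\\
On round $t$, draw $S_t$ and play
$f_t=\argmin_{f\in\F}\ \ip{f,\ L_{t-1}-S_t+2M_t}$.}

\begin{lemma}\label{lem:double}
Under Assumption~\ref{asm}, this method and the method \eqref{eq:game} are both
admissible for $U_t$. That is, given the past, every $x$ with
$\|x-M_t\|_*\le\sigma_t$ satisfies
\[
\E_{S_t}\ip{f_t,x}+U_t(L_{t-1}+x)\le U_{t-1}(L_{t-1}).
\]
Hence both have $\E\,\Reg_T\le\Rad_T$. If the dual norm is smooth, in the sense
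that $\E\|w+\epsilon y\|_*^2\le\|w\|_*^2+\beta\|y\|_*^2$ for all $w,y$, then
$\Rad_T\le C\big(\beta\sum_t\sigma_t^2\big)^{1/2}$.
\end{lemma}

\subsection{The $\ell_1/\ell_\infty$ Case}

We come to the theorem of \cite{RS}. Let $\F$ be the $\ell_1$ ball. Let
$\Delta_t$ be the largest of the numbers $|R_t[k]|$ minus the second largest
(taken to be $0$ if $d=1$). The good event of \cite{RS} is
$\cE_t=\{\Delta_t\ge4\sigma_t\}$.

\algbox{\textbf{Optimistic Perturbed Leader on the $\ell_1$ Ball} \cite{RS}\\
On round $t$, draw $S_t$. Let $j=\argmax_k|R_t[k]|$ and
$i=\argmax_k|M_t[k]|$.\\
With $s=\sign(R_t[j])$ and $\theta=\sigma_ts+M_t[j]$, play
\[
f_t=\begin{cases}
-\sign(M_t[i])\,e_i&\text{if }\sigma_t-|M_t[i]|<-|\theta|,\\
-\sign(\theta)\,e_j&\text{otherwise.}
\end{cases}
\]}

\begin{theorem}\label{thm:fpl}
Whether or not Assumption~\ref{asm} holds, this method satisfies
\[
\E\,\Reg_T\ \le\ \Rad_T+\sum_{t=1}^T\min(2\sigma_t,4)\,\Prob(\Delta_t<2\sigma_t)
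\ \le\ \Rad_T+4\sum_{t=1}^T\Prob(\cE_t^c).
\]
\end{theorem}

The right-hand side is the bound of \cite[Theorem~10]{RS}. By
Lemma~\ref{lem:double}, under Assumption~\ref{asm} the error term disappears if
one plays the best vertex for $R_t+M_t$ instead.

\begin{remark}\label{rem:typo}
The second case of the rule is printed in \cite{RS} with
$\sigma_tR_t[j]+M_t[j]$ in place of $\theta$. This is a misprint. The
minimization from which the rule is derived there gives $\theta$, and we check
in the Appendix that the bound fails for the printed expression.
\end{remark}

\subsection{The Simplex}

The same proof applies directly to the simplex, so no reduction to the $\ell_1$
ball is needed. We keep $\|\cdot\|_*=\|\cdot\|_\infty$ and recover
\cite[Corollary~11]{RS}.

\begin{corollary}\label{cor:simplex}
Let $\F$ be the probability simplex, $j=\argmin_kR_t[k]$ and
$i=\argmin_kM_t[k]$. Play $e_i$ if $2\sigma_t<M_t[j]-M_t[i]$, and $e_j$
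otherwise. Then the bounds of Theorem~\ref{thm:fpl} hold, with $\Delta_t$ the
gap between the two smallest coordinates of $R_t$.
\end{corollary}

\appendix
\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ftrl}}]
Apply \eqref{eq:key} to $f_t$ with $H_t=\eta^{-1}\cR+L_{t-1}$. Since
$H_t+x_t=H_{t+1}$ and $\inf H_1=0$,
\[
\sum_t\ip{f_t,x_t}\le H_{T+1}(f^*)+\sum_t\delta_t .
\]
It remains to show $\eta\delta_t\le\lambda^2$, where
$\lambda=\eta\|x_t-M_t\|_t^*\le1/2$. Take $\|h\|_t=1$ and put
$\psi(r)=\eta H_{t+1}(f_t+rh)$ for $r\ge0$ with $f_t+rh$ in the interior of
$\F$. The gradient of $H_t+M_t$ vanishes at $f_t$, so
$\psi'(0)=\eta\ip{h,x_t-M_t}\ge-\lambda$. Also $\psi''(0)=1$, and
self-concordance says that $(\psi'')^{-1/2}$ is $1$-Lipschitz. Hence
$\psi''(r)\ge(1+r)^{-2}$ and $\psi'(r)\ge\frac r{1+r}-\lambda$. Therefore
\[
\psi(0)-\inf\psi\le\int_0^{\lambda/(1-\lambda)}\Big(\lambda-\frac r{1+r}\Big)dr
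\le\frac{\lambda^2}{2(1-\lambda)}\le\lambda^2,
\]
because the integrand is convex and falls from $\lambda$ to $0$. The supremum
of the left side over $h$ is $\eta\delta_t$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:md}}]
If $\Psi$ is $\cR$ plus an affine function and $a$ minimizes $\Psi$ on $\F$,
then for $g\in\F$,
\begin{equation}\label{eq:grow}
\Psi(g)-\Psi(a)=D(g,a)+\ip{g-a,\nabla\Psi(a)}\ge D(g,a).
\end{equation}
Take $H=\eta^{-1}D(\cdot,g_t)$, whose infimum is $0$. By \eqref{eq:key}, and by
\eqref{eq:grow} at $g_{t+1}$,
\[
\ip{f_t,x_t}\le\inf(H+x_t)+\delta_t
\le\ip{f^*,x_t}+\frac{D(f^*,g_t)-D(f^*,g_{t+1})}{\eta}+\delta_t .
\]
By \eqref{eq:lag}, and by \eqref{eq:grow} at $f_t$,
\begin{equation}\label{eq:mdlag}
\delta_t\le\sup_{g\in\F}\Big\{\ip{f_t-g,x_t-M_t}-\frac{D(g,f_t)}\eta\Big\}
\le\sup_{r\ge0}\Big\{r\|x_t-M_t\|_*-\frac{r^2}{2\eta}\Big\}
=\frac\eta2\|x_t-M_t\|_*^2 .
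\end{equation}
Sum over $t$, noting that $D(f^*,g_1)\le R_{\max}^2$ by \eqref{eq:grow}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:local}}]
Here $R_{\max}^2=\log d$ and $D(g,f)=\sum_ig[i]\log(g[i]/f[i])$. Only the
second inequality of \eqref{eq:mdlag} changes. Put $Z=\eta(x_t-M_t)$. Using
$\log u\le u-1$, and then $e^{-u}-1+u\le u^2$ for $|u|\le1$,
\begin{align*}
\ip{f_t-g,Z}-D(g,f_t)
&=\ip{f_t,Z}+\sum_{i:\,g[i]>0}g[i]\log\frac{f_t[i]e^{-Z[i]}}{g[i]}\\
&\le\sum_if_t[i]\big(Z[i]+e^{-Z[i]}-1\big)\le\sum_if_t[i]Z[i]^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:double}}]
Fix the draw, let $f$ minimize $\ip{\cdot,W_t+2M_t}$, and put $y=x-M_t$. The
point $W_t+x$ is the midpoint of $W_t+2y$ and $W_t+2M_t$, and
$\phi(W_t+2M_t)=-\ip{f,W_t+2M_t}$. By convexity,
\begin{align*}
\ip{f,x}+\phi(W_t+x)
&\le\tfrac12\phi(W_t+2y)-\tfrac12\ip{f,W_t+2M_t-2x}\\
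&\le\tfrac12\phi(W_t+2y)+\tfrac12\phi(W_t-2y)
\ \le\ \E_{\epsilon_t,z_t}\,\phi(W_t-C\epsilon_tz_t),
\end{align*}
where the last step is Assumption~\ref{asm}. The final expression does not
depend on $x$. It is therefore also a bound for the move \eqref{eq:game}, which
minimizes the supremum of the left side. Averaging over $S_t$ gives
admissibility, and \eqref{eq:tele} gives the regret bound. For a smooth norm,
removing one summand at a time yields
$\Rad_T^2\le\E\|S_0\|_*^2\le C^2\beta\sum_t\sigma_t^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fpl}}]
Let $a=-se_j$, a vertex of $\F$ that minimizes $\ip{\cdot,R_t}$.

\emph{The rule loses no more than $a$.} We have
$\ip{a,x_t}\ge-sM_t[j]-\sigma_t=-s\theta$. In the first case of the rule,
$\ip{f_t,x_t}\le\sigma_t-|M_t[i]|<-|\theta|\le\ip{a,x_t}$. In the second case,
either $f_t=a$, or $f_t=-a$ and $\ip{a,x_t}\ge-s\theta\ge0$. So always
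$\ip{f_t,x_t}\le\ip{a,x_t}$.

\emph{The vertex $a$ lags only when its lead is narrow.} Take
$H=\ip{\cdot,W_t}$, so that the supremum in \eqref{eq:lag} is attained at a
vertex. Every vertex $g\ne a$ has $\ip{g-a,R_t}\ge\Delta_t$ and
$\|g-a\|_1\le2$. Since $\|x_t-M_t\|_\infty\le\min(\sigma_t,2)$, the lag of $a$
satisfies
\[
\delta_t\le\big(2\|x_t-M_t\|_\infty-\Delta_t\big)_+
\le\min(2\sigma_t,4)\,\mathbf 1\{\Delta_t<2\sigma_t\}.
\]

\emph{Summation.} Inequality \eqref{eq:key} for $a$ now gives
$\ip{f_t,x_t}+\phi(L_t-S_t)\le\phi(L_{t-1}-S_t)+\delta_t$. The draw $S_t$ is
independent of $(L_{t-1},x_t)$, so
\[
\E\big[\ip{f_t,x_t}+U_t(L_t)\big]\le\E\,U_t(L_{t-1})+\E\,\delta_t .
\]
Finally, $U_t\le U_{t-1}$ by Jensen's inequality, since $\epsilon_tz_t$ has
mean zero. Thus the $t$-th summand of \eqref{eq:tele} is at most
$\E\,\delta_t$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:simplex}}]
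Now $\phi(w)=-\min_kw[k]\le\|w\|_\infty$, so \eqref{eq:tele} still holds. Take
$a=e_j$. In the first case of the rule,
$x_t[i]\le M_t[i]+\sigma_t<M_t[j]-\sigma_t\le x_t[j]$, and in the second
$f_t=a$. Hence $\ip{f_t,x_t}\le\ip{a,x_t}$. The other two steps of the previous
proof apply unchanged.
\end{proof}

\begin{proof}[\textbf{Example for Remark~\ref{rem:typo}}]
Take $d=2$, $T=50$, $C=4$, $\sigma_t=\sigma$, and $D_t$ uniform on
$\{\pm\sigma\}^2$. By convexity it suffices to check Assumption~\ref{asm} at a
corner $y$. For a uniformly random coordinate $k$, the sign
$\epsilon=z_t[k]/y[k]$ is uniform and $\E[4z_t\mid\epsilon]=2\epsilon y$, so
the assumption follows from Jensen's inequality.

Let $x_1=M_1=e_1/4$, and $x_t=-M_t=\sigma e_1/2$ for $t\ge2$. For small
$\sigma$, every $R_t$ is surely close to $e_1/4$, so every $\cE_t$ holds. The
printed rule plays $-e_1$ on the first round and $e_1$ afterwards, while the
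best action is $-e_1$. Its regret is $49\sigma$, whereas
$\Rad_T\le\E\|S_0\|_2\le4\sigma\sqrt{2T}=40\sigma$.
\end{proof}

\end{document}
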